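# The Exact Capacity of a Cascaded Deep Forest with a Noisy Augmented Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of an additive deep forest communicate through one running sum, the augmented feature. We ask how much such a cascade can fit when this sum accumulates Gaussian noise of total variance $\sigma^2$. If each layer averages trees from a dictionary of size $N$, the cascade obeys the Chernoff bound of a finite class with $N^{1/\sigma^2}$ members. This holds at every depth and forest size, with no Lipschitz assumption and no extra constant or logarithm. The exponent is asymptotically exact for every pair of training and test errors, because a cascade can use its augmented feature to decode an error-correcting code. In particular, its memory at vanishing error is $(1-o(1))\sigma^{-2}\log_2N$ labels. Trees that cannot read the augmented feature attain only a vanishing fraction of this.

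## 1 Introduction

Deep forests [1] build representations from decision trees by passing the predictions of each layer to the next, together with the raw input. Lv, Yang and Zhou [2] call this operation "preconc". They study an additive cascade whose augmented feature is the weighted sum of all earlier predictions, and state a margin bound with complexity term $r^{-2}\ln m\cdot\ln\sum_t\alpha_t|\mathcal H_t|$. Here $m$ is the sample size, $r$ is the margin parameter, and $\alpha_t$ is the weight of layer $t$.

The set $\mathcal H_t$ contains everything that a whole $t$-layer cascade can compute. The effect of preconc is therefore hidden inside $|\mathcal H_t|$, and [2] leaves it to experiments. We measure this effect by treating the augmented feature as a communication channel with a finite signal-to-noise ratio. What is the capacity of the cascade then, and how much of it is due to preconc?

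### 1.1 Our results

Section 2 introduces the noisy cascade

$$f_t=f_{t-1}+\alpha_t\,g_t(x,f_{t-1})+\sigma\sqrt{\alpha_t}\,Z_t,\qquad \sum_{t=1}^T\alpha_t=1,\tag{1}$$

where the forest $g_t$ is any convex combination of trees from a dictionary $\mathcal G_t$. The answer to the first question is

$$\Lambda=\frac1{\sigma^2}\sum_{t=1}^T\alpha_t\ln|\mathcal G_t|.\tag{2}$$

**Generalization.** Let $\hat R$ and $R$ be the training and test errors, and let $\mathrm{kl}$ be the binary relative entropy. In Section 3 we prove that, for all $a<b$,

$$\Pr\big[\text{some cascade has }\hat R\le a\text{ and }R\ge b\big]\le e^{\Lambda-m\,\mathrm{kl}(a\|b)}.\tag{3}$$

Only the dictionaries of single trees enter. Corollaries give a bound in terms of the margin ratio of [2], and a bound that is uniform over learned depths, weights and real thresholds.

**Exactness.** By (3), such overfitting disappears once $m$ exceeds $(1+o(1))\Lambda/\mathrm{kl}(a\|b)$. In Section 4 we construct dictionaries for which it still occurs at $m=(1-o(1))\Lambda/\mathrm{kl}(a\|b)$, for any $0<a<b<1$.

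**The value of preconc.** At training error $\epsilon$, a cascade can memorize $(1-o(1))\Lambda/\mathrm{kl}(\epsilon\|\frac12)$ arbitrary labels, which is about $\Lambda/\ln2$ for small $\epsilon$. Without preconc the number is at most about $\Lambda/\ln(1/\epsilon)$.

### 1.2 Additional related work

Margin bounds for voting classifiers originate with Schapire et al. [3], who approximate a vote by a random sample of its voters. Larsen and Schalburg [4] give a bound for finite dictionaries that is tight up to constants. Complexity terms weighted by mixture coefficients come from deep boosting [5]. In these works the voters do not read the running vote. The structure and expressiveness of forest cascades are studied in [6, 7].

The closest work is that of Fathollah Pour and Ashtiani [8], who show that Gaussian noise controls the capacity of compositions of non-Lipschitz classes. Their bound adds one log-covering number per layer, each at an accuracy that shrinks with the depth. He and Goldfeld [9] use noise to contract algorithm-dependent mutual information bounds. Marion [10] obtains depth-independent bounds for residual networks under Lipschitz conditions. To our knowledge, neither a depth-independent uniform bound for (1) nor its exact capacity was known.

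Several ingredients are borrowed. Gaussian smoothing of the margin is familiar from PAC-Bayes theory [11]. Lemma 1 is the low signal-to-noise expansion of [12]. Lemma 2 adapts the "less noisy" comparison with an erasure channel and its tensorization [13]. Theorem 1 uses Csiszár's conditioning argument [14] and the per-example information of [15]. The storage problem of Section 4 is a relative of random access coding [16].

## 2 Noisy Cascaded Deep Forest

Let $S=(z_1,\dots,z_m)$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Fix $\sigma>0$, positive weights $\alpha_1,\dots,\alpha_T$ summing to one, and a dimension $s\ge1$. Write $\kappa=1/\sigma^2$ and $\kappa_t=\kappa\alpha_t$.

- The *dictionary* $\mathcal G_t$ is a fixed finite set of measurable maps $\tau:\mathcal X\times\mathbb R^s\to\mathbb R^s$ with $\|\tau(x,f)\|_2\le1$. We call them trees. Decision trees with class frequencies at their leaves are an example.
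- A *forest block* is a probability vector $p_t$ on $\mathcal G_t$. It computes $g_t=\sum_\tau p_t(\tau)\tau$.
- A *cascade* is a sequence $F=(p_1,\dots,p_T)$. On input $x$ it runs (1) from $f_0=0$, with fresh independent $Z_t\sim\mathcal N(0,I_s)$.
- The *prediction* is a fixed function of $f_T$. For binary labels we use the sign of the first coordinate $f_T^{(1)}$.

The errors $\hat R(F)$ and $R(F)$ are the probabilities of a wrong prediction, over the noise and an example from $S$ or $\mathcal D$ respectively. We write $D(\cdot\|\cdot)$ for relative entropy in nats. Given fixed priors $\pi_t$ of full support on $\mathcal G_t$, put

$$C(F)=\sum_{t=1}^T\kappa_t\,D(p_t\|\pi_t).$$

For uniform priors, $C(F)\le\Lambda$ for every $F$.

If two runs on the same input use blocks $g_t$ and $g'_t$, the chain rule and Pinsker's inequality bound their total variation distance by

$$\frac12\Big(\sum_t\kappa_t\,\mathbb E\|g_t(x,f_{t-1})-g'_t(x,f_{t-1})\|^2\Big)^{1/2},\tag{4}$$

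where the expectation is along the first run.

**Note.** Setting $\sigma=0$ gives the cascade of [2]. If the trees ignore $f$, an example with noiseless margin $u$ is misclassified with probability $\Phi(-u/\sigma)$, where $\Phi$ is the standard normal distribution function. Thus $\sigma$ plays the role of the margin parameter. Our guarantees concern the noisy predictor and do not bound the error of the noiseless run. Predicting the most likely label of the noisy run gives a deterministic classifier with error at most $2R(F)$.

## 3 Generalization Analysis

We show that a noisy run is less informative about the cascade than a random sample of about $\kappa$ of its trees. The first step concerns one very weak observation.

**Lemma 1.** *Let $\mu,\nu$ be laws on the unit ball of $\mathbb R^s$, with means $\bar\mu,\bar\nu$. Let $\mu_\epsilon$ be the law of $\sqrt\epsilon\,U+Z$ for independent $U\sim\mu$ and $Z\sim\mathcal N(0,I_s)$, and define $\nu_\epsilon$ likewise. There is a constant $c_s$, depending only on $s$, such that for $0<\epsilon\le1$,*

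$$\Big|D(\mu_\epsilon\|\nu_\epsilon)-\frac\epsilon2\|\bar\mu-\bar\nu\|^2\Big|\le c_s\epsilon^{3/2}.$$

**Proof.** The density of $\nu_\epsilon$ relative to $\mathcal N(0,I_s)$ at $y$ is $\mathbb E_\nu e^V$, where $V=\sqrt\epsilon\langle U,y\rangle-\epsilon\|U\|^2/2$. We have $|V|\le\sqrt\epsilon(1+\|y\|)$. The third derivative of $r\mapsto\ln\mathbb E_\nu e^{rV}$ is a third central moment of $V$ under a tilted law. Taylor's theorem therefore gives

$$\ln\mathbb E_\nu e^V=\sqrt\epsilon\langle\bar\nu,y\rangle-\frac\epsilon2\mathbb E_\nu\|U\|^2+\frac\epsilon2y^\top\Sigma_\nu y+O\big(\epsilon^{3/2}(1+\|y\|)^3\big),$$

where $\Sigma_\nu$ is the covariance of $\nu$ and the implied constant is absolute. For $y\sim\mu_\epsilon$ we have $\mathbb Ey=\sqrt\epsilon\bar\mu$ and $\mathbb E\,y^\top\Sigma_\nu y=\mathbb E_\nu\|U\|^2-\|\bar\nu\|^2+O(\epsilon)$. Hence the expected log-density is

$$\epsilon\langle\bar\nu,\bar\mu\rangle-\frac\epsilon2\|\bar\nu\|^2+O_s(\epsilon^{3/2}).$$

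Subtract this from the same expression with $\nu=\mu$. ∎

Fix an integer $n\ge\kappa$. Divide each layer into $n$ *slots*, numbered $1,\dots,nT$ in order, and set $\epsilon_i=\kappa_t/n$ for a slot $i$ of layer $t$. The *record* of $F$ is a vector $M=(M_i)$ whose entries are independent given $F$. With probability $\epsilon_i$ the entry $M_i$ is a tree drawn from $p_t$, and otherwise it is blank. The record is drawn without reference to the input.

**Lemma 2.** *Let $P,Q$ be any two joint laws of an example $z$ and a cascade $F$. Let $a,b$ be the probabilities that the noisy run of $F$ errs on $z$ under $P,Q$ respectively. Then*

$$\mathrm{kl}(a\|b)\le D(P_{z,M}\|Q_{z,M})+c_s\kappa^{3/2}n^{-1/2}.$$

**Proof.** Assume the right side is finite. Using independent standard Gaussians $Z'_i$, generate the run by

$$Y_i=\sqrt{\epsilon_i}\,g_t(x,f_{t-1})+Z'_i,\qquad f_t=f_{t-1}+\sigma\sqrt{\alpha_t/n}\sum_{i\text{ in layer }t}Y_i.$$

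This has the law (1), and $f_t$ is a function of the $Y_i$ that does not involve $F$. Let $H_i$ be the relative entropy between the laws of $(z,Y_{\le i},M_{>i})$ under $P$ and $Q$. We show by induction that $H_i\le H_{i-1}+c_s\epsilon_i^{3/2}<\infty$.

Let slot $i$ lie in layer $t$, and put $V=(z,Y_{<i},M_{>i})$. By the chain rule,

$$\begin{aligned}H_{i-1}&=D(P_V\|Q_V)+\mathbb E_P\,D(P_{M_i|V}\|Q_{M_i|V}),\\ H_i&=D(P_V\|Q_V)+\mathbb E_P\,D(P_{Y_i|V}\|Q_{Y_i|V}).\end{aligned}$$

Conditioning on $V$ fixes $(x,f_{t-1})$, and hence fixes the output $v_\tau=\tau(x,f_{t-1})$ of every tree. Let $\bar p,\bar q$ be the conditional means of $p_t$ given $V$, under $P$ and $Q$. By Pinsker's inequality and $\|v_\tau\|\le1$,

$$D(P_{M_i|V}\|Q_{M_i|V})=\epsilon_iD(\bar p\|\bar q)\ge\frac{\epsilon_i}2\|\bar p-\bar q\|_1^2\ge\frac{\epsilon_i}2\Big\|\sum_\tau(\bar p(\tau)-\bar q(\tau))v_\tau\Big\|^2.$$

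Apply Lemma 1 to the two conditional laws of $U=\sum_\tau p_t(\tau)v_\tau$. It shows that the last expression is at least $D(P_{Y_i|V}\|Q_{Y_i|V})-c_s\epsilon_i^{3/2}$, which completes the induction.

Finally, $H_0=D(P_{z,M}\|Q_{z,M})$ and $\sum_i\epsilon_i^{3/2}\le\kappa\sqrt{\kappa/n}$. The error event is determined by $(z,Y)$, so data processing gives $\mathrm{kl}(a\|b)\le H_{nT}$. ∎

The same record serves every training example, so the examples must share the information it contains. This yields the main bound.

**Theorem 1.** *For every $c\ge0$ and every closed convex set $B\subseteq[0,1]^2$,*

$$\Pr_S\Big[\exists F:\ C(F)\le c,\ \big(\hat R(F),R(F)\big)\in B\Big]\le\exp\Big(c-m\inf_{(a,b)\in B}\mathrm{kl}(a\|b)\Big).$$

*The same holds for independent examples $z_j\sim\mathcal D_j$, with $\mathcal D=\frac1m\sum_j\mathcal D_j$.*

**Proof.** The set of cascades is compact, $C$ is continuous, and the errors are continuous in $F$ by (4). So the event is measurable and admits a measurable witness $F(S)$. Let its probability be $q>0$.

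Draw $S$ conditionally on the event, set $F=F(S)$, draw the record $M$ of $F$, and let $z$ be a uniformly chosen entry of $S$. Call this law $P$. Under $Q$, let $(F,M)$ have the same law, and let $z\sim\mathcal D$ be independent of it. The two error probabilities are $(a,b)=\mathbb E_P(\hat R(F),R(F))$, and this point lies in $B$ by convexity. Moreover,

$$\begin{aligned}D(P_{z,M}\|Q_{z,M})&\le\frac1m\sum_jD(P_{z_j,M}\|\mathcal D_j\otimes P_M)\\&\le\frac1mD\big(P_{S,M}\,\|\,\mathcal D_1\otimes\dots\otimes\mathcal D_m\otimes P_M\big)=\frac{\ln(1/q)+I(S;M)}m.\end{aligned}$$

The first step is joint convexity. The second is superadditivity of relative entropy against a product measure, applied conditionally on $M$.

Let $\Pi$ be the law of the record of the cascade $(\pi_1,\dots,\pi_T)$. Then

$$I(S;M)\le\mathbb E_P\,D(P_{M|S}\|\Pi)=\mathbb E_P\sum_tn\cdot\frac{\kappa_t}nD(p_t\|\pi_t)\le c.$$

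Apply Lemma 2 and let $n\to\infty$. We obtain $m\,\mathrm{kl}(a\|b)\le\ln(1/q)+c$, which proves the theorem. ∎

Uniform priors, $c=\Lambda$ and $B=[0,a]\times[b,1]$ give (3).

**Corollary 1.** *Let $\Gamma=\Lambda+\ln(em/\delta)$. With probability at least $1-\delta$, every cascade satisfies*

$$R\le\hat R+\sqrt{\frac{2\hat R\,\Gamma}m}+\frac{5\Gamma}m.$$

*For binary labels, suppose the noisy training margin $yf_T^{(1)}$ has positive mean, and let $\lambda$ be the ratio of its standard deviation to its mean. Then, on the same event, $R-\hat R\le\lambda\sqrt{2\Gamma/m}+5\Gamma/m$.*

**Proof.** For $a\in\{0,\frac1m,\dots,\frac{m-1}m\}$ put $b=a+\sqrt{2a\Gamma/m}+2\Gamma/m$. If $b\le1$, then $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)\ge\Gamma/m$. Apply (3) and a union bound over $a$. Rounding $\hat R$ up to a multiple of $1/m$ costs at most $(1+\sqrt{2\Gamma})/m\le3\Gamma/m$, and the claim is trivial if $\hat R$ rounds to $1$. For the last statement, Chebyshev's inequality gives $\hat R\le\lambda^2$. ∎

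**Remark 1.** For uniform priors, $C(F)=\Lambda-\sum_t\kappa_tH(p_t)$, where $H$ is entropy. The diversity of each forest is thus subtracted from the complexity.

**Remark 2.** The proofs are unchanged if trees in layer $t$ read the whole history $f_0,\dots,f_{t-1}$, since $V$ determines it. They also allow an independent random $f_0$ with a fixed law, by adjoining $f_0$ to $z$ in Lemma 2.

The algorithm of [2] learns its weights and split points from the data. Remark 2 lets us allow this at a logarithmic cost.

**Corollary 2.** *Let $s=1$, $\sigma\le1$ and $f_0\sim\mathcal N(0,\sigma^2)$. Consider all decision trees with leaves in $[-1,1]$ and at most $k$ splits. Each split is one of $d\ge1$ fixed binary tests on $x$, or a test $f\le\theta$ with $\theta\in\mathbb R$. With probability at least $1-\delta$, simultaneously for all depths, weights and forests,*

$$R\le\hat R+\sqrt{\frac{2\hat R\,\Gamma}m}+\frac{9\Gamma}m,\qquad\Gamma=O\Big(\frac k{\sigma^2}\ln\frac{2dkm}\sigma\Big)+\ln\frac{em}\delta.$$

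**Proof.** By convexity we may assume the leaves are $\pm1$. Put $u_t=\alpha_1+\dots+\alpha_t$. With $W$ a Brownian motion, embed the run as $f_t=Y_{u_t}$, where

$$dY_v=\mu_v\,dv+\sigma\,dW_v,\qquad\mu_v=g_t(x,Y_{u_{t-1}})\quad\text{for }u_{t-1}\le v<u_t.$$

Let $J=\lceil(10km^2/\sigma^3)^6\rceil$, $h=1/J$ and $\rho=h^{1/3}$. Define a second drift $\mu'$, as a functional of the path, by two roundings. Replace each reading time $u$ by $u'=h\lfloor u/h\rfloor$, and each threshold $\theta$ by the nearest point of $h\mathbb Z\cap[-J,J]$. Along $Y$, a given split changes its answer only in one of three events.

- The event $|Y_u-\theta|\le\rho$ has probability at most $2\sqrt\rho/\sigma$. Indeed, $Y_u$ is within $\rho$ of $Y_{u-\rho}+\sigma(W_u-W_{u-\rho})$ if $u\ge\rho$, and of $f_0+\sigma W_u$ otherwise. Both have density at most $(2\pi\sigma^2\rho)^{-1/2}$.
- The event $|Y_u-Y_{u'}|+h>\rho$ has probability at most $3\sqrt h/\rho$, by Markov's inequality.
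- The event $\max(|Y_u|,|Y_{u'}|)\ge J$ has probability at most $5h$, since $\mathbb E|Y_v|\le1+\sqrt2$ for all $v\le1$.

Hence $\mathbb E(\mu_v-\mu'_v)^2\le40kh^{1/6}/\sigma$. By Girsanov's formula, the relative entropy between the processes driven by $\mu$ and $\mu'$ is at most $20kh^{1/6}/\sigma^3\le2/m^2$. Their error probabilities therefore differ by at most $1/m$ on every example.

At the times $h,2h,\dots,1$, the second process is a history-reading cascade with $J$ layers of weight $h$. Each member of its dictionaries is specified by a rounded tree and a reading time. These dictionaries do not depend on the original cascade, and they have log-size $O(k\ln(d+J))$. Apply Corollary 1 and absorb the two errors of size $1/m$. ∎

## 4 Capacity-Achieving Cascades

In this section labels are binary, $\alpha_t=1/T$ and $|\mathcal G_t|=N$, so that $\Lambda=\kappa\ln N$. Every construction works in both of the following cases:

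- **(A)** $s\ge2$, and any depth $T\ge\kappa$;
- **(B)** $s=1$, and a depth chosen by the construction.

### 4.1 Decoding with the augmented feature

A forest can send many faint signals at once, one to each group of inputs. Over successive layers, each group receives a noisy codeword. The augmented feature stores the received symbols, and the trees eventually decode them. We first construct the signals.

**Lemma 3.** *For each $\eta\in(0,1)$ there are arbitrarily small $\gamma>0$ with the following property. For all large $N$, there are an integer $L\ge2(1-\eta)\gamma^{-2}\ln N$ and at most $N$ vectors in $\{\pm1\}^L$ whose convex hull contains $\{\pm\gamma\}^L$.*

**Proof.** Let $E_r$ be the expected maximum of $r$ independent standard Gaussians. Since $E_r^2\sim2\ln r$, we can fix $r$ with $E_r^2>2(1-\eta)\ln r$. Draw $\omega_1,\dots,\omega_r$ independently and uniformly from $\{\pm1\}^l$, and set $\gamma=l^{-1}\mathbb E\max_i\langle\omega_i,\mathbf 1\rangle$. By the central limit theorem and uniform integrability, $l\gamma^2\to E_r^2$. For large $l$, therefore, $\gamma$ is small and $l\gamma^2>2(1-\eta)\ln r$.

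For $c\in\{\pm1\}^l$, let $i(c)$ be the first index maximizing $\langle\omega_i,c\rangle$. Invariance under sign changes and permutations of coordinates gives $\mathbb E\,\omega_{i(c)}=\gamma c$. Thus $(\omega_{i(c_1)},\dots,\omega_{i(c_J)})$ has mean $\gamma(c_1,\dots,c_J)$. Over all choices of the $\omega_i$ and $c_j$, there are at most $2^{lr}r^J$ such concatenations. Take $J=\lfloor(\ln N-lr\ln2)/\ln r\rfloor$ and $L=Jl$. ∎

Put $w_t=\kappa f_t$ and $\Delta=\kappa/T$, so that (1) becomes

$$w_t=w_{t-1}+\Delta g_t+\sqrt\Delta\,Z_t.$$

We say that a layer lasts time $\Delta$, so the whole cascade lasts time $\kappa$. For i.i.d. $\xi_i\sim\mathcal N(0,\Delta)$ and $\mu,r>0$, the exponential martingale gives

$$\Pr\Big[\exists t:\ \sum_{i\le t}(\xi_i-\mu\Delta)\ge r\Big]\le e^{-2\mu r}.\tag{5}$$

To *steer* a coordinate $w$ to a target $w^*$ means to output $(w^*-w)/\Delta$, clipped to $[-\frac12,\frac12]$, in that coordinate.

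**Lemma 4.** *Steer a coordinate to a fixed target, and let $e_t=w_t-w^*$. If $t\ge1$ and $t\Delta\ge4|e_0|$, then $\Pr[|e_t|>2r]\le4e^{-r}+2e^{-r^2/(2\Delta)}$.*

**Proof.** We have $e_t\le\max(e_{t-1}-\Delta/2,0)+\xi_t$. Iterating and using $e_0\le t\Delta/4$,

$$e_t\le\max\Big\{\sum_{i\le t}(\xi_i-\Delta/4),\ \ \xi_t+\max_{1\le j\le t}\sum_{i=j}^{t-1}(\xi_i-\Delta/2)\Big\}.$$

By (5), the first term exceeds $2r$ with probability at most $e^{-r}$. By (5) in reversed order and the Gaussian tail bound, the second does so with probability at most $e^{-r}+e^{-r^2/(2\Delta)}$. The same argument applies to $-e_t$. ∎

**Lemma 5.** *Fix $\eta,\zeta\in(0,1)$. For every sufficiently large $k$ there is a $K$ such that the following holds when $N,\kappa\ge K$. There are an integer*

$$G\ge(1-\eta)^3\frac{\Lambda}{k\ln2}$$

*and dictionaries of $N$ decision trees on $\mathcal X=[G]\times\{\psi:\{0,1\}^k\to\{\pm1\}\}$ with this property: for any $\theta_1,\dots,\theta_G\in\{0,1\}^k$, some cascade predicts $\psi(\theta_j)$ on each input $(j,\psi)$ with probability at least $1-\zeta$.*

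**Proof.** *Step 1: the code.* By Lemma 1, the mutual information between a uniform sign $c$ and $\beta c+Z$ is $\beta^2/2+O(\beta^3)$. Fix $\beta>0$ so that it exceeds $(1-\eta)\beta^2/2$. Then fix a quantizer $q$ of $\mathbb R$, with finitely many interval cells, such that $c\mapsto q(\beta c+Z)$ retains this strict inequality.

Shannon's coding theorem [17, Chapter 7] states that any rate below the capacity of a discrete memoryless channel is achievable with maximal error probability tending to zero. So for all large $k$ there is a code $\mathrm{enc}:\{0,1\}^k\to\{\pm1\}^n$ for this channel, of length

$$n=\Big\lfloor\frac{2k\ln2}{(1-\eta)\beta^2}\Big\rfloor,$$

whose decoder $\mathrm{dec}$ has maximal error probability at most $\zeta/4$.

*Step 2: an ideal receiver.* Choose $A$ with $n\Pr[\beta+|Z|\ge A]\le\zeta/4$. Give each word $\omega$ of fewer than $n$ quantizer symbols its own address $\mathrm{ad}(\omega)\in2A\mathbb Z$, with the empty word at $0$.

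Define a step function $\phi=\phi_\psi$ as follows. If $|u-\mathrm{ad}(\omega)|<A$, append the symbol $q(u-\mathrm{ad}(\omega))$ to $\omega$, obtaining $\omega'$. Set $\phi(u)=\mathrm{ad}(\omega')$ if $\omega'$ has length less than $n$, and $\phi(u)=\psi(\mathrm{dec}(\omega'))$ otherwise. Elsewhere set $\phi=0$. For $(c_1,\dots,c_n)=\mathrm{enc}(\theta)$ and independent standard Gaussians $\tilde Z_i$, the recursion

$$u_0=0,\qquad u_i=\phi(u_{i-1}+\beta c_i+\tilde Z_i)\tag{6}$$

ends at $u_n=\psi(\theta)$ with probability at least $1-\zeta/2$.

*Step 3: the cascade.* Take $\gamma$ and $L$ from Lemma 3, with $\ell=\beta/\gamma$ large. In case (A) we have $\Delta\le1$. In case (B) choose $T=\lceil\kappa\ell^{-3/2}\rceil$, so that $\ell^{3/2}/2\le\Delta\le\ell^{3/2}$ for large $\kappa$.

A *round* is a reading phase of $\lfloor\ell^2/\Delta\rfloor$ layers followed by a writing phase. In case (A) the writing phase has two halves of $\lceil\ell^{3/2}/\Delta\rceil$ layers each, and in case (B) it is one layer. A *window* consists of $n$ rounds and lasts time at most $n(\ell^2+4\ell^{3/2})$. For large $\ell$, and then large $\kappa$, the cascade contains $W\ge(1-\eta)\kappa/(n\ell^2)$ consecutive windows. Set $G=WL$. Then

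$$G\ge(1-\eta)^2\frac{2\kappa\ln N}{n\beta^2}\ge(1-\eta)^3\frac\Lambda{k\ln2}.$$

Identify $j\in[G]$ with $(j_1,j_2)\in[W]\times[L]$. Each layer has one tree for each vector $v$ of Lemma 3. On input $(j,\psi)$ this tree acts as follows, with output zero in all unmentioned coordinates.

- Before window $j_1$, it steers $w^{(1)}$ to $0$, and in case (A) also $w^{(2)}$.
- In the reading phases of window $j_1$, it outputs $v_{j_2}$ in the first coordinate.
- In the writing phases of window $j_1$, in case (B), it steers $w$ to $\ell\phi(w/\ell)$. In case (A), it steers $w^{(2)}$ to $\ell\phi(w^{(1)}/\ell)$ during the first half. During the second half it steers $w^{(1)}$ to the point of $\ell\phi(\mathbb R)$ nearest to $w^{(2)}$.
- After window $j_1$, it outputs $\frac12\mathrm{sign}(w^{(1)})$ in the first coordinate.

These dictionaries do not depend on the words $\theta_j$. Given the words, use in the $i$-th reading phase of window $j_1$ a forest under which $v_{j_2}$ has mean $\gamma\,\mathrm{enc}(\theta_{(j_1,j_2)})_i$ for every $j_2$. Lemma 3 supplies it. In all other layers the trees coincide.

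*Step 4: the cascade follows the ideal receiver.* Fix an input $(j,\psi)$. In (6), take $\theta=\theta_j$, and let $\tilde Z_i$ be the total first-coordinate noise of the $i$-th reading phase of window $j_1$, normalized to variance one. All limits below are as $\ell\to\infty$. They are uniform in $\kappa,T,N$ and $j$, and there are only finitely many pairs $(\psi,\theta)$.

We claim that after round $i$,

$$w^{(1)}=\ell u_i+o_P(\ell),\qquad\text{and in case (A)}\quad w^{(2)}=O_P(\ell).$$

Since $\Delta\le\ell^{3/2}$, Lemma 4 with $r=\ell^{7/8}$ shows that steering leaves an error $o_P(\ell)$ whenever its hypothesis holds. This proves the claim for $i=0$.

A reading phase lasts time $(1-o(1))\ell^2$ and has drift $\beta c_i/\ell$. By induction it ends with

$$w^{(1)}/\ell=u_{i-1}+\beta c_i+\tilde Z_i+o_P(1),$$

and $w^{(2)}$ is still $O_P(\ell)$. The variable $\tilde Z_i$ has a bounded density and is independent of $u_{i-1}$, and $\phi$ has finitely many jumps. Hence, with probability $1-o(1)$, an $o_P(1)$ change in the argument of $\phi$ in (6) leaves its value equal to $u_i$.

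In case (B) the target is therefore $\ell u_i$ with probability $1-o(1)$. In case (A), the coordinate being read has no drift during a half-phase, so its maximal displacement is $O_P(\ell^{3/4})$ by Kolmogorov's inequality. With probability $1-o(1)$ the target thus equals $\ell u_i$ throughout the first half.

In both cases the target is at distance $O_P(\ell)$, and the available time is at least $\ell^{3/2}/2$. Lemma 4, applied conditionally on the past, brings the steered coordinate to $\ell u_i+o_P(\ell)$. In case (A) the same argument then applies to the second half, because $\phi(\mathbb R)$ is finite. This proves the claim.

If $u_n=\pm1$, then with probability $1-o(1)$ the window ends with $u_nw^{(1)}\ge\ell/2$. By (5), the sign later changes with probability at most $e^{-\ell/2}$. Fix $\ell$ so that all these failure probabilities total at most $\zeta/4$, and then choose $K$.

*Step 5: passing to decision trees.* The set $\mathcal X$ is finite, and the maps above are bounded and measurable in $f$. In the first layer only their values at $0$ matter. In later layers, the density and the tails of $f_{t-1}$ are bounded uniformly over inputs and cascades. Approximate each map in $L^2$ on a large box by a step function with axis-parallel cells and values in the unit ball. Such a function is a decision tree. By (4), we can arrange that every run changes by at most $\zeta/4$ in total variation. Finally, pad the dictionaries to size $N$. ∎

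### 4.2 The overfitting threshold

**Theorem 2.** *Let $0<a<b<1$ and $\epsilon\in(0,1)$. There is a $K$ such that for all $N,\kappa\ge K$, in cases (A) and (B), there are dictionaries of $N$ decision trees and a distribution $\mathcal D$ with the following property. For*

$$m=\Big\lfloor(1-\epsilon)\frac{\Lambda}{\mathrm{kl}(a\|b)}\Big\rfloor,$$

*with probability at least $1-\epsilon$ some cascade has $\hat R\le a$ and $R\ge b$.*

For $m\ge(1+\epsilon)\Lambda/\mathrm{kl}(a\|b)$, the same event has probability at most $e^{-\epsilon\Lambda}$ by (3), whatever the dictionaries and the distribution.

**Proof.** Put $\eta=\epsilon/8$. Choose $\zeta>0$ so that $a'=a-2\zeta$ and $b'=b+\zeta$ lie in $(0,1)$ and $(1-\eta)\,\mathrm{kl}(a'\|b')<\mathrm{kl}(a\|b)$. Let

$$n_0=\Big\lceil\frac{(1-\eta)k\ln2}{\mathrm{kl}(a\|b)}\Big\rceil.$$

By Stirling's formula, $\Pr[\mathrm{Bin}(n_0,b')\le a'n_0]=e^{-n_0\mathrm{kl}(a'\|b')-o(k)}$. Hence

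$$2^k\Pr[\mathrm{Bin}(n_0,b')\le a'n_0]\quad\text{grows exponentially in }k.\tag{7}$$

Take $k$ large, apply Lemma 5, and put $G'=\lceil m/n_0\rceil$. Since $(1-\eta)^4>1-\epsilon$, for large $K$ we have $G'\le G$ and $G'n_0\le(1+\zeta/2)m$.

Under $\mathcal D$, draw a group $j\in[G']$ and a label $y$ uniformly. Independently for each $\theta$, let $\psi(\theta)=-y$ with probability $b'$ and $\psi(\theta)=y$ otherwise. Every rule $(j,\psi)\mapsto\psi(\theta_j)$ then has test error exactly $b'$.

Let $m_j$ be the number of training examples in group $j$. Given $m_j$, the $2^k$ words make independent numbers of errors on the first $\min(m_j,n_0)$ of them. By (7), with probability $1-o_k(1)$ some word makes at most $a'n_0$ errors there. Choose it as $\theta_j$. If there is none, call the group bad and choose $\theta_j$ arbitrarily. The rule makes at most $a'n_0G'+X$ training errors, where

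$$X=n_0\cdot\#\{\text{bad groups}\}+\sum_j(m_j-n_0)^+.$$

Each $m_j$ has mean and variance at most $n_0$, so $\mathbb EX\le G'(o_k(1)\,n_0+\sqrt{n_0})=o_k(1)\,m$. For large $k$, Markov's inequality gives $X\le\zeta m/2$ with probability at least $1-\epsilon$. The rule then has training error at most $a-\zeta$. The cascade of Lemma 5 changes both errors by at most $\zeta$. ∎

### 4.3 Memory with and without preconc

Let $m_\epsilon$ be the largest number of points on which, for some dictionaries of size $N$, every binary labeling is fitted by a cascade with $\hat R\le\epsilon$. In case (B) we also maximize over $T$. Define $m_\epsilon^{\mathrm{NP}}$ in the same way for trees that ignore the augmented feature, as in the ablation $\text{mdDF}_{\text{NP}}$ of [2].

**Theorem 3.** *For fixed $\epsilon\in(0,\frac12)$, as $N,\kappa\to\infty$,*

$$m_\epsilon=(1-o(1))\frac{\Lambda}{\mathrm{kl}(\epsilon\|\frac12)}.$$

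*In contrast, as $\epsilon\to0$, uniformly in all other parameters,*

$$m_\epsilon^{\mathrm{NP}}\le(1+o(1))\frac\Lambda{\ln(1/\epsilon)}.$$

**Proof.** *Upper bound on $m_\epsilon$.* Give the $m$ points independent uniform labels. Every cascade has $R=\frac12$, and with probability one some cascade has $\hat R\le\epsilon$. Theorem 1 for independent examples yields $m\,\mathrm{kl}(\epsilon\|\frac12)\le\Lambda$.

*Lower bound on $m_\epsilon$.* Fix $\eta\in(0,1)$, and choose $\zeta$ and $n_0$ as in the preceding proof, with $a=\epsilon$ and $b=\frac12$. Assign to each $\theta\in\{0,1\}^k$ an independent uniform vector $(\psi_1(\theta),\dots,\psi_{n_0}(\theta))\in\{\pm1\}^{n_0}$. Since $b'>\frac12$, (7) also holds with $\frac12$ in place of $b'$. A given sign vector is therefore at Hamming distance more than $a'n_0$ from all these vectors with probability $\exp(-e^{\Omega(k)})$.

By a union bound, for large $k$ we can fix distinct $\psi_1,\dots,\psi_{n_0}$ such that every sign vector is within distance $a'n_0$ of one of the assigned vectors. Lemma 5 then fits every labeling of the points $(j,\psi_i)$ with error at most $a'+\zeta<\epsilon$. There are $Gn_0\ge(1-\eta)^4\Lambda/\mathrm{kl}(\epsilon\|\frac12)$ such points, and $\eta$ was arbitrary.

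*Upper bound on $m_\epsilon^{\mathrm{NP}}$.* Here $f_T^{(1)}=h(x)+\sigma Z$, with $h=\sum_t\alpha_tg_t^{(1)}$. For small $\epsilon$, define $r>0$ by $\Phi(-r)=\epsilon\ln(1/\epsilon)$, so that $r^2=(2+o(1))\ln(1/\epsilon)$. If $\hat R\le\epsilon$, then $y_ih(x_i)\le\sigma r$ for at most a fraction $1/\ln(1/\epsilon)$ of the points. Let $\bar h$ be $h$ clipped to $[-\sigma r,\sigma r]$. Averaging over uniform labels,

$$\sigma r\Big(1-\frac2{\ln(1/\epsilon)}\Big)\le\mathbb E\sup_h\frac1m\sum_iy_i\bar h(x_i)\le\mathbb E\sup_h\frac1m\sum_iy_ih(x_i)\le\sqrt{\frac{2\ln N}m}.$$

The last two steps are the contraction lemma and Massart's finite class lemma [18, Chapter 26], the latter applied to each layer. Solving for $m$ finishes the proof. ∎

**Remark 3.** For small $\epsilon$, preconc multiplies the memory by a factor of at least about $\log_2(1/\epsilon)$. A plain vote can overcome noise only by enlarging its margin, as a repetition code does. A cascade can decode, and so it becomes reliable at a fixed cost per label.

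## 5 Conclusion

With Gaussian noise in its augmented feature, a cascade of any depth generalizes like a finite class of size $\prod_t|\mathcal G_t|^{\alpha_t/\sigma^2}$. For equal weights and large dictionaries of equal size, this exponent is attained in the worst case as $\sigma\to0$, and attaining it at small error requires preconc. The extremal dictionaries are specially designed, and we do not claim that greedily grown forests reach the bound. For a scalar augmented feature we attain the bound only at suitable depths. Whether it can be attained as $T\to\infty$ remains open.

## References

[1] Z.-H. Zhou and J. Feng. Deep forest. arXiv:1702.08835, 2017.

[2] S.-H. Lv, L. Yang and Z.-H. Zhou. Forest representation learning guided by margin distribution. arXiv:1905.03052, 2019.

[3] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

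[4] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

[5] C. Cortes, M. Mohri and U. Syed. Deep boosting. *ICML*, 2014.

[6] L. Arnould, C. Boyer and E. Scornet. Analyzing the tree-layer structure of deep forests. arXiv:2010.15690, 2020.

[7] S.-H. Lyu, J.-H. Wu, Q.-C. Zheng and B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108, 2024.

[8] A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

[9] H. He and Z. Goldfeld. Information-theoretic generalization bounds for deep neural networks. arXiv:2404.03176, 2024.

[10] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648, 2023.

[11] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.

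[12] S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

[13] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[14] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

[15] Y. Bu, S. Zou and V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 2020.

[16] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 2002.

[17] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[18] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
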